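# Only Yields Sort: A Converse to the Probability Ranking Principle for Independent Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A fraud screen gives each payment one score and blocks from the top of the sorted list. Under a cap on blocked revenue, the right score is a yield: one expectation divided by another. We ask whether any other way of evaluating the list calls for a different kind of score.

For candidates with independent outcomes, none does. Take any bounded, order-sensitive metric of a list of realized outcomes. Suppose that sorting by some per-candidate score maximizes its expectation for all finitely supported outcome laws. We prove that the score ranks by a ratio of two expectations, up to ties and laws where the ratio is $0/0$. No continuity or monotonicity is assumed of the score or the metric. Weighted binary cross-entropy (W-BCE), applied to two transformed outcomes, has this order as its population optimum, apart from one boundary case that it approximates arbitrarily well.

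The result is stable. On any finite outcome space, the worst-case regret of the best yield is within a factor $C_n$ of that of the best score, where $C_n$ depends only on the list length $n$. The factor is an absolute constant for metrics that sum one kernel over pairs. In general it must grow at least exponentially with $n$.

## 1 Introduction

Screening and retrieval systems usually separate prediction from comparison. A model scores each candidate alone, and the system sorts. The probability ranking principle justifies this design when the goal is to place relevant items early [15]. Other goals lead to other scores. If a candidate has outcome $Y$, value $a(Y)$, and loss $b(Y)$, a value budget leads to the *yield*

$$
r(P)=\frac{E_P[b(Y)]}{E_P[a(Y)]},\tag{1}
$$

where $P$ is the conditional law of the outcome [6]. The same form solves weighted scheduling [18] and interactive retrieval [9]. An expected label is the case $a=1$.

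Tavory, Sheena, Bar, and Zagdansky [19] learn this order with W-BCE, a classifier with label $b/(a+b)$ and weight $a+b$. They show that no expected label recovers the order in general, so the weight adds expressive power. This raises the question of what comes next. Objectives can depend on position, normalize by batch totals, or penalize the composition of the blocked set. Such an objective might call for a quantile, a risk-adjusted mean, or a nonlinear function of several moments.

We show that the hierarchy ends at the weight. For independent candidates, a bounded list metric either has an optimal yield or has no optimal score.

For lists of length two, this is essentially Fishburn's theorem that a transitive skew-symmetric bilinear preference is a weighted utility [5, 8]. Longer lists raise a different problem. Optimality says only that the fully sorted list is best. It constrains an exchange of two candidates only when all the others are already sorted around them. Those surrounding lists are determined by the unknown score, which need not even be measurable. Our main tool finds enough of them at the two ends of an arbitrary order.

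**Contributions.** All results concern a fixed list length $n\ge2$ and, unless stated otherwise, independent outcomes.

1. **A converse ranking principle.** A score that is optimal for a bounded, order-sensitive metric on all finitely supported laws refines a yield order. The yield can be read from one adjacent exchange, up to reversal (Theorem 1).
2. **Learning and evaluation.** When the transformed outcomes can be taken nonnegative, W-BCE excess risk bounds the regret of every such metric (Corollary 3). Requiring optimality under arbitrary dependence leaves only expected labels (Corollary 4). On four or more outcomes, no bounded, order-sensitive metric is optimized by a quantile (Corollary 5).
3. **Approximate optimality.** On finite outcome spaces, yields are within a factor $C_n$ of the best score in worst-case regret, even when no score is optimal. The factor does not depend on the metric or the number of outcomes (Theorem 7).
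4. **An exponential separation.** There is a metric on four outcomes for which the median has regret $e^{-\Omega(n)}$, while every yield with $a>0$ has nearly the largest possible regret (Theorem 8).

**Paper outline.** Section 2 proves the exact characterization. Section 3 derives its consequences, and Section 4 treats approximate optimality. Section 5 covers earlier work and scope. The appendices contain the two longer proofs.

## 2 Optimal-Score Form

**Lists and scores.** Let $\mathcal Y$ be a measurable outcome space and let $\Delta$ be its finitely supported laws. We identify $y$ with the point mass $\delta_y$. A *metric* is a bounded measurable function $F:\mathcal Y^n\to\mathbb R$ of the outcomes in ranked order. It is *order-sensitive* if it is not a symmetric function. Top-$k$ pass/block decisions are included, since $F$ may depend only on which candidates occupy the first $k$ positions.

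Write $F(P_1,\dots,P_n)$ for its expectation under independent outcomes, and extend it multilinearly to signed measures. Likewise write $f(P)=E_P[f(Y)]$. The regret of a list is

$$
\operatorname{Reg}(P_1,\dots,P_n)=\max_\sigma F(P_{\sigma(1)},\dots,P_{\sigma(n)})-F(P_1,\dots,P_n).
$$

A *score* is any map $s$ from $\Delta$ to a totally ordered set. Its worst-case regret is

$$
\mathcal R(s)=\sup\{\operatorname{Reg}(P_1,\dots,P_n):s(P_1)\ge\dots\ge s(P_n)\}.
$$

It is *optimal* if $\mathcal R(s)=0$. A fixed rule for breaking ties between laws can be made part of the score. For $a\ge0$, we read Eq. (1) as $\pm\infty$ when only the denominator vanishes. Laws with ratio $0/0$ may be placed anywhere.

**Swap kernels.** A *context* $\mathbf c$ fills all positions except $i$ and $i+1$. Its swap kernel is

$$
K_{i,\mathbf c}(y,y')=F(\dots,y,y',\dots)-F(\dots,y',y,\dots).
$$

Let $M$ be the supremum of $|K_{i,\mathbf c}(y,y')|$. The metric is order-sensitive exactly when $M>0$. A *yield form* is a nonzero kernel

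$$
\omega(y,y')=b(y)a(y')-a(y)b(y').
$$

It is unchanged when a linear map of determinant one is applied to $z=(a,b)$. If $\omega(u,v)=1$, we can therefore choose

$$
a=\omega(u,\cdot),\qquad b=\omega(\cdot,v),\qquad z(u)=(0,1),\qquad z(v)=(1,0).\tag{2}
$$

**Theorem 1 (Converse ranking principle).** *Let $F$ be an order-sensitive metric with an optimal score $s$. There are bounded measurable functions $a\ge0$ and $b$, with yield form $\omega$ and yield $r$, such that:*

1. *Every swap kernel equals $\lambda_i(\mathbf c)\,\omega$, where $L=\sup|\lambda_i(\mathbf c)|$ is finite.*
2. *For $P,Q\in\Delta$ with defined yields, $r(P)>r(Q)$ implies $s(P)>s(Q)$.*
3. *For all laws, finitely supported or not,*
$$
\operatorname{Reg}(P_1,\dots,P_n)\le L\sum_{i<j}\omega(P_j,P_i)_+ .\tag{3}
$$
*In particular, $r$ is optimal.*

*Conversely, for bounded, measurable, linearly independent $a\ge0$ and $b$, the yield is optimal for the order-sensitive metric $\sum_{i<j}b(y_i)a(y_j)$.*

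Up to a symmetric term, the last metric is the unnormalized area under the yield curve. The sum in Eq. (3) is its regret. Thus this area controls every metric that has an optimal score.

The metric determines $\omega$ up to a nonzero scalar. Both signs can occur. For example, $y_1y_2+y_3y_4$ is maximized by sorting the means in either direction.

**One kernel for all contexts.** The next lemma supplies both the exact and the approximate results. We use the supremum norm for functions and kernels and the $\ell_1$ norm for measures. The symbols $C$ and $C_0$ denote absolute constants.

The *context degree* $d$ is the least integer such that, for each $i$, the function $K_{i,\mathbf c}(y,y')$ is a sum of terms that each involve $y$, $y'$, and at most $d$ entries of $\mathbf c$. Always $d\le n-2$.

**Lemma 2 (Common kernel).** *Let $\mathcal Y$ be finite, $M=1$, and $\mathcal R(s)\le\varepsilon$ with $\varepsilon>0$. Let $0<\tau\le10^{-4}n^{-3}$, and suppose*

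$$
\eta:=C_0\,n^8(3n/\tau)^d\,\varepsilon\le\tfrac12 .
$$

*There are a rounding map $P\mapsto[P]$ that moves each law by at most $\tau$, a yield form with $\omega(u,v)=\|\omega\|=1$ for some outcomes $u,v$, and a set $\mathcal G\subseteq\Delta$ with the following properties. Write $\tilde s(P)=s([P])$ and $\lambda_i(\mathbf c)=K_{i,\mathbf c}(u,v)$.*

- *(a) $\mathcal R(\tilde s)\le2\varepsilon$.*
- *(b) $\|K_{i,\mathbf c}-\lambda_i(\mathbf c)\omega\|\le\eta$ for every $i$ and every context of laws.*
- *(c) If $P,Q\in\mathcal G$ and $\tilde s(P)\ge\tilde s(Q)$, then $\omega(P,Q)\ge-\eta$.*
- *(d) Every law is within $Cn^3\tau$ of $\mathcal G$. Also, $\mathcal G$ contains $(1-t)R_0+t\Delta$ for some law $R_0$, where $t=1/(256n^2)$.*

Appendix A gives the proof. It sorts a fine net of laws and removes, from each end, the shortest segments that span all signed measures with controlled coefficients. Minimality confines these segments to a few thin slabs. Every pair outside the slabs can then be compared in the same sorted contexts, and those contexts span all others.

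**Proof of Theorem 1.** First let $\mathcal Y$ be finite, and scale so that $M=1$. Apply Lemma 2 with $\varepsilon=\tau^n$ and let $\tau\to0$. Then $\eta\to0$. Along a subsequence, $u,v$ are fixed and the forms converge to a yield form $\omega$ with $K_{i,\mathbf c}=\lambda_i(\mathbf c)\omega$.

Call a sequence of laws *strict* if $\omega(X_j,X_k)>0$ whenever $j<k$. By parts (c) and (d), every finite strict sequence has arbitrarily small perturbations along which $s$ strictly decreases. By continuity of regret, every strict list of length $n$ has regret zero. We claim that

$$
\omega(P,Q)>0\quad\Longrightarrow\quad s(P)>s(Q).\tag{4}
$$

Fix such $P,Q$ and an index $i$ with $\lambda_i\not\equiv0$. Consider tuples $X,X'$ of $n-1$ laws each for which $(P,X,X',Q)$ is strict. They form an open set. It is nonempty, as points on the segment from $P$ to $Q$ show.

Write $X_{-j}$ for $X$ without its $j$th entry. Since $\lambda_i$ is a nonzero polynomial, we can choose the tuples so that $\lambda_i(X_{-i})$ and $\lambda_i(X'_{-i})$ are nonzero. After a small perturbation, $s$ also strictly decreases along $(X,X')$.

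Inserting $(1-x)X_j+xQ$ just after $X_j$ turns $X$ into a strict list for small $x>0$. That list has regret zero, so $\lambda_j(X_{-j})\ge0$ for every $j$. The same holds for $X'$. Moving one candidate through each tuple now gives

$$
\begin{aligned}
F(P,X)-F(X,P)&=\sum_j\lambda_j(X_{-j})\,\omega(P,X_j)>0,\\
F(X',Q)-F(Q,X')&=\sum_j\lambda_j(X'_{-j})\,\omega(X'_j,Q)>0.
\end{aligned}
$$

Hence neither $(X,P)$ nor $(Q,X')$ is sorted by $s$. This means $s(P)>s(X_{n-1})>s(X'_1)>s(Q)$, which proves Eq. (4).

Now let $\mathcal Y$ be arbitrary. Choose a context of outcomes and $u,v$ with $K_{i,\mathbf c}(u,v)\ne0$, named so that $s(u)\ge s(v)$. Put $\omega=K_{i,\mathbf c}/K_{i,\mathbf c}(u,v)$. On each finite set containing $\mathbf c,u,v$, this is a multiple of the form found above, and Eq. (4) makes the multiple positive. So Eq. (4) holds on all of $\Delta$, and every swap kernel $K$ equals $K(u,v)\omega$. Equation (2) gives bounded measurable coordinates. This proves part 1.

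Suppose a law $X$ had $z(X)=(-x,-x)$ with $x>0$. Then

$$
\omega(u,v)=1,\qquad\omega(v,X)=\omega(X,u)=x,\tag{5}
$$

and Eq. (4) would give a cycle in $s$. The origin is therefore not interior to the convex set $z(\Delta)$, and a rotation makes $a\ge0$. Part 2 follows from Eq. (4). To compare yields $+\infty$ and $-\infty$, pass through a law with $a(P)>0$.

For part 3, bubble-sort a list of finitely supported laws by $s$. A pair $i<j$ is exchanged at most once, and only if $s(P_j)>s(P_i)$. In that case $\omega(P_j,P_i)\ge0$, and the exchange changes $F$ by at most $L\omega(P_j,P_i)$. The final list is optimal, which gives Eq. (3).

For general laws, apply this bound to independent empirical measures $\widehat P_i$ and a fixed permutation. Take expectations, using $E[F(\widehat P_1,\dots,\widehat P_n)]=F(P_1,\dots,P_n)$, and let the sample size grow. On a list sorted by $r$, the right side of Eq. (3) vanishes.

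For the converse, every swap kernel of the stated metric equals $\omega$. Bubble-sorting by $r$ therefore never lowers its value. ∎

## 3 Learning and Evaluation

Throughout this section, $a$, $b$, and $L$ come from Theorem 1. The functions $a$ and $b$ are determined by the metric and need not be monetary amounts.

**Weighted cross-entropy.** If $z(\mathcal Y)$ lies in a cone of angle less than $\pi$, a linear map of determinant one makes both coordinates nonnegative. For covariates $\mathbf x$ and a prediction $\hat p(\mathbf x)\in[0,1]$, the W-BCE risk is

$$
-E\big[b(Y)\log\hat p(\mathbf x)+a(Y)\log(1-\hat p(\mathbf x))\big].
$$

Let $\mathcal E(\hat p)$ be its excess over the minimum. The standard transfer argument for bipartite ranking [1, 12] now applies to every metric with an optimal score.

**Corollary 3 (One surrogate for all such metrics).** *In Theorem 1, suppose $a,b\ge0$. Draw $n$ candidates $(\mathbf x_i,Y_i)$ independently from one distribution and sort them by $\hat p$. The expected regret against the best ranking that sees all $n$ covariates is at most*

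$$
L\,n(n-1)\,\big(E[a(Y)+b(Y)]\big)^{3/2}\sqrt{\mathcal E(\hat p)/2}.
$$

**Proof.** Put $w=E[a+b\mid\mathbf x]$ and $p=E[b\mid\mathbf x]/w$, with $p=0$ when $w=0$. If $\hat p_i\ge\hat p_j$, then

$$
\omega(P_j,P_i)_+=w_iw_j(p_j-p_i)_+\le w_iw_j\big(|\hat p_i-p_i|+|\hat p_j-p_j|\big).
$$

By Eq. (3), the expected regret is at most $Ln(n-1)E[w]\,E[w|\hat p-p|]$. Apply Cauchy–Schwarz and Pinsker's inequality, which gives $\mathcal E(\hat p)\ge2E[w(\hat p-p)^2]$. ∎

In the remaining case the angle equals $\pi$. For $\xi>0$ and large $\Lambda$, the pair $(a+\xi,\ b+\Lambda(a+\xi))$ is nonnegative. Its form is within $2\xi\|b\|$ of $\omega$. By Eq. (3), its population W-BCE score has regret at most $Ln^2\xi\|b\|$, which can be made arbitrarily small.

**Label-only scores.** Tavory et al. separate expected labels from yields. Dependence between candidates accounts exactly for this separation. Call $s$ *optimal under dependence* if sorting the marginals by $s$ maximizes expected $F$ for every finitely supported joint law.

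**Corollary 4 (Dependence removes the weight).** *If $s$ is optimal under dependence for an order-sensitive metric, there is a bounded label $g$ such that $g(P)>g(Q)$ implies $s(P)>s(Q)$.*

**Proof.** Fix $y,y'$, and use $i,\mathbf c,u,v$ from the general case of Theorem 1. Work on a finite set containing these outcomes. With small probability $x>0$, let $(Y,Y')$ be uniform on $(y,y')$, $(y',v)$, and $(v,y)$. Otherwise let it be uniform on $(u,u)$ and $(v,v)$.

Both marginals equal one law $P$, and $(u,P,v)$ is strict. The contexts that form a strict sequence with $P$ in the gap at position $i$ make up a nonempty open set. Choose one with $\lambda_i\ne0$, and draw its outcomes independently of each other and of the pair.

Both orders of the pair are sorted, so $E[\omega(Y,Y')]=0$. Hence $\omega(y,y')=g(y)-g(y')$ for $g=\omega(\cdot,v)$. Equation (4) completes the proof. ∎

Conversely, $g(P)$ is optimal under dependence for $\sum_i(n-i)g(y_i)$.

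**Excluded scores.** The review criteria in [19] rank by expected harm, net harm, or probability of loss. Each is a yield with $a=1$. A value-at-risk criterion behaves differently.

**Corollary 5 (Quantiles are never optimal).** *Let $\mathcal Y\subseteq\mathbb R$ have at least four points, and let $0<\alpha<1$. No order-sensitive metric is optimized by $q(P)=\max\{y:P(Y\ge y)\ge\alpha\}$, under any fixed tie rule.*

**Proof.** Suppose otherwise. Restrict to a finite set with at least four points on which $a,b$ are independent. Choose three of its points $y_l$ other than the minimum.

By Theorem 1, defined yields on $\{P:P(Y\ge y_l)\ge\alpha\}$ are at least those on its complement. So some nonzero $h_l\in\operatorname{span}(a,b)$ has nonnegative mean on the first set and nonpositive mean on the second. This forces $h_l$ to be a multiple of $\mathbf 1(y\ge y_l)-\alpha$. These three functions are linearly independent, a contradiction. ∎

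**Excluded metrics.** Part 1 of Theorem 1 can be checked on realized outcomes alone. Consider yield Gini normalized within a batch,

$$
F=\frac{\sum_{i<j}(B_iA_j-A_iB_j)}{(\sum_iA_i)(\sum_iB_i)},\qquad (A_i,B_i)\in\{(1,0),(2,0),(0,1)\},
$$

with any convention for zero totals. In a context with total value $V$, the swap effects of $(0,1)$ against $(2,0)$ and against $(1,0)$ have ratio $2(V+1)/(V+2)$. For $n\ge3$ this ratio varies with the context, so no score is optimal. The next result describes all metrics that pass the test.

**Proposition 6 (Normal form).** *Let $\omega$ be a bounded measurable yield form. Every swap kernel of $F$ is a multiple of $\omega$ if and only if*

$$
F(y)=\sum_{k=0}^n\ \sum_{w\in\{a,b\}^k}\ \sum_{i_1<\dots<i_k}w_1(y_{i_1})\cdots w_k(y_{i_k})\;G_w\big((y_j)_{j\notin\{i_1,\dots,i_k\}}\big)
$$

*for bounded measurable symmetric functions $G_w$.*

**Proof.** The class of such sums is invariant under invertible linear changes of $(a,b)$, so we may rescale and use Eq. (2). Write $\delta_y=b(y)\delta_u+a(y)\delta_v+\hat y$. Then $\omega(\hat y,\cdot)=0$, so $\hat y$ can pass any neighbor without changing $F$. Expand $F$ multilinearly and move all hatted entries to the end. The remaining factor is symmetric in those entries and defines $G_w$.

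Conversely, exchange positions $i$ and $i+1$ in the sum. Terms selecting neither position are unchanged, and terms selecting exactly one are permuted. Terms selecting both change by a multiple of $\omega$. ∎

This form is necessary for an optimal score. Given the form, an optimal score exists exactly when coordinates with $a\ge0$ exist and the resulting yield, or its reverse, is optimal.

## 4 Approximate Optimality

When no score is optimal, a more elaborate score could still be much better than every yield. We bound that advantage. For finite $\mathcal Y$, let $\mathcal R^*$ be the infimum of $\mathcal R(s)$ over all scores. Let $\mathcal R_{\rm yield}$ be the infimum over yields with $a>0$. Adding a multiple of $a$ to $b$ makes $b\ge0$, so each such order is a population W-BCE order.

**Theorem 7 (Yields compete with every score).** *Let $\mathcal Y$ be finite and $F$ order-sensitive, with context degree $d$.*

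1. *$\mathcal R_{\rm yield}\le C_n\mathcal R^*$, where $C_n$ depends only on $n$.*
2. *$\mathcal R_{\rm yield}\le Cn^{10}M(\mathcal R^*/M)^{1/(d+1)}$.*
3. *If $F=\sum_{i<j}k(y_i,y_j)$, then $\mathcal R_{\rm yield}\le C\mathcal R^*$.*

*No constant depends on $F$ or on $|\mathcal Y|$.*

Parts 1 and 2 use the following *shift*. Let $\|a\|,\|b\|\le1$, and suppose $z(\Delta)$ misses a point of norm at most $\delta$, where $\delta>0$. Separation and a rotation give $a\ge-\delta$. Adding $2\delta$ to $a$ makes it positive and changes $\omega$ by at most $6\delta$.

**Proof.** Appendix B proves part 1.

For part 2, scale so that $M=1$, and take a score with $\mathcal R(s)\le\varepsilon$ and $\varepsilon>0$. Put $\gamma=\varepsilon^{1/(d+1)}$. Reordering changes $F$ by at most $n^2/2$, so we may assume that $n^8\gamma$ is below a small absolute constant. The same bound and multilinearity give

$$
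|\operatorname{Reg}(P_1,\dots,P_n)-\operatorname{Reg}(P'_1,\dots,P'_n)|\le n^3\max_i\|P_i-P_i'\|.\tag{6}
$$

Apply Lemma 2 with $\tau=3n\gamma$, so that $\eta=C_0n^8\gamma$. For each $P$ choose $P'\in\mathcal G$ within $Cn^3\tau$, and set $s'(P)=\tilde s(P')$. For some $\delta=Cn^8\gamma<1$, we then have $\mathcal R(s')\le\delta$ and

$$
s'(P)\ge s'(Q)\quad\Longrightarrow\quad\omega(P,Q)\ge-\delta\qquad\text{on all of }\Delta.
$$

In the coordinates of Eq. (2), the cycle in Eq. (5) shows that $z(\Delta)$ misses $(-2\delta,-2\delta)$. Apply the shift.

Now bubble-sort a yield-sorted list by $s'$. Each exchanged pair has $0\le\omega\le C\delta$, so Lemma 2(b) bounds each change in $F$ by $C\delta$. The yield therefore has regret at most $Cn^2\delta$. Let $\varepsilon$ decrease to $\mathcal R^*$.

For part 3, let $\mathcal R_2(s)$ be the regret for the length-two metric $k$. Summing over inverted pairs gives $\mathcal R(s)\le\binom n2\mathcal R_2(s)$. Lists made of two nearly equal blocks of identical laws give $\mathcal R(s)\ge\lfloor n^2/4\rfloor\mathcal R_2(s)$. Part 1 for length two gives the factor $2C_2$. ∎

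**Dependence on list length.** A long list lets the metric estimate a nonlinear property of the laws from many outcomes. Corollary 5 rules out doing this without error for the median. The error can nevertheless be exponentially small.

**Theorem 8 (Exponential separation).** *There is an absolute $\theta>0$ with the following property. For $n\ge2$, put $\zeta=\exp(-2\theta^2\lfloor n/2\rfloor)$. Some metric $F:\{0,1,2,3\}^n\to\{-1,0\}$ has*

$$
\mathcal R(\mathrm{median})\le3\zeta,\qquad\mathcal R_{\rm yield}\ge1-5\zeta .
$$

Thus $C_n\ge e^{\Omega(n)}$. Moreover, in a bound like part 2 that holds for all metrics with a polynomial prefactor, the exponent can be at most $O(\log n/n)$. Part 2 attains $1/(n-1)$.

**Proof.** Let $m=\lfloor n/2\rfloor$. Set $F=-1$ if, for some $l\in\{1,2,3\}$, the fraction of outcomes that are at least $l$ is at most $\frac12-\theta$ in the first $m$ positions and at least $\frac12+\theta$ in the last $m$. Otherwise set $F=0$.

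Define the median as in Corollary 5. In a median-sorted list, for each $l$, either the first $m$ laws all have $P(Y\ge l)\ge\frac12$, or the last $m$ all have $P(Y\ge l)<\frac12$. Hoeffding's inequality gives expected value at least $-3\zeta$. Since $F\le0$, the first claim follows.

Fix a yield $r$ with $a>0$. Suppose some $l,P,Q$ satisfy

$$
P(Y\ge l)\le\tfrac12-2\theta,\qquad Q(Y\ge l)\ge\tfrac12+2\theta,\qquad r(P)\ge r(Q).
$$

The list of $m$ copies of $P$ followed by copies of $Q$ is yield-sorted and has value at most $-1+2\zeta$. Its median order has value at least $-3\zeta$. This gives the second claim.

If no such triple exists, then for each $l$ a threshold $t_l$ separates the yields of the two sets of laws. The function $h_l=b-t_la$ is nonzero, and $h_l(i)\le0\le h_l(j)$ for $i<l\le j$. Mixing $i$ and $j$ with weights $\frac12\pm2\theta$ shows that $|h_l(i)|$ and $|h_l(j)|$ agree within a factor $(1+4\theta)/(1-4\theta)$.

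Thus $h_l/\|h_l\|$ is within $O(\theta)$ of $2\cdot\mathbf 1(y\ge l)-1$. These three sign vectors are linearly independent. For small $\theta$ the $h_l$ are independent too, although they lie in $\operatorname{span}(a,b)$. This is a contradiction. ∎

## 5 Related Work, Limitations, and Conclusion

**Related work.** Ratio rules are known to be optimal for many particular objectives [6, 9, 18]. Uematsu and Lee obtain a ratio for multipartite ranking with three labels or suitably factored costs [20], and Lukasik et al. use that result for label aggregation [13]. Pu et al. study regret transfer between standard metrics [14]. Theorem 1 supplies the necessity statement for all bounded list metrics.

The closest converse is Fishburn's [8], which leads to Chew's weighted utility [5]. We claim no novelty for the exact length-two case. The new parts are the passage to arbitrary lists and scores, the bounds that do not depend on the outcome space, and the exponential separation. Rothkopf and Smith prove a converse for index rules with deterministic jobs and additive delay costs [16].

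Calauzènes et al. show that several ranking metrics have no calibrated convex surrogate [4], and Calauzènes and Usunier relate the existence of such surrogates to sorting by expected utility [3]. Their scores may depend on the law of the whole list. Ours depend on one candidate's law and need not come from any loss. Byrne studies when empirical AUC is a proper scoring function [2]. Kleinberg and Raghu study individual tests for team selection [11], and Singh et al. give fairness objectives that scoring fails to optimize [17].

Pivoting on a largest entry, as in Appendix A, is the idea behind cross approximation [10]. The ordered products in Proposition 6 are iterated sums in the sense of [7].

**Scope of the guarantees.** The hypothesis covers all finitely supported laws. A restricted parametric family can admit other optimal scores. If the metric uses attributes that are always known exactly, such as group labels or objection flags, the theorem applies to lists with one fixed attribute value. It applies across values when the score must also handle uncertain attributes.

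**Policy class.** Scores are deterministic, and the ranking is fixed before outcomes are seen. We do not treat adaptive inspection or a cut chosen from the laws of the whole list.

**Approximation.** Theorem 7 compares worst-case regrets. On one particular data distribution, another score can have a larger advantage. We have not determined the growth of $C_n$ beyond its exponential lower bound.

**Conclusion.** For independent candidates, a bounded list metric can be optimized by a score only if it can be optimized by a yield. A label and a weight therefore suffice, exactly or in the limit, whenever per-candidate scoring does. When a yield fails, exact optimality requires comparing candidates in the context of their list.

## Ethical Considerations

These results describe which orders optimize a given metric. They do not establish that the metric is fair or that its outcomes measure actual harm. No personal data were used.

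## References

1. S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.
2. S. Byrne. Empirical AUC for evaluating probabilistic forecasts. arXiv:1508.05503, 2015.
3. C. Calauzènes and N. Usunier. On ranking via sorting by estimated expected utility. *NeurIPS*, 2020.
4. C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.
5. S. H. Chew. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica*, 1983.
6. G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 1957.
7. J. Diehl, K. Ebrahimi-Fard, and N. Tapia. Time-warping invariants of multidimensional time series. *Acta Applicandae Mathematicae*, 2020.
8. P. C. Fishburn. Transitive measurable utility. *Journal of Economic Theory*, 1983.
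9. N. Fuhr. A probability ranking principle for interactive information retrieval. *Information Retrieval*, 2008.
10. S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.
11. J. Kleinberg and M. Raghu. Team performance with test scores. *ACM EC*, 2015.
12. W. Kotłowski, K. Dembczyński, and E. Hüllermeier. Bipartite ranking through minimization of univariate loss. *ICML*, 2011.
13. M. Lukasik et al. Bipartite ranking from multiple labels: On loss versus label aggregation. arXiv:2504.11284, 2025.
14. Y. Pu, D. Lian, and E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
15. S. E. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 1977.
16. M. H. Rothkopf and S. A. Smith. There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Operations Research*, 1984.
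17. S. Singh, I. A. Kash, and M. I. Ohannessian. Scoring is not enough: Addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.
18. W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 1956.
19. A. Tavory, Y. Sheena, S. Bar, and Y. Zagdansky. Yielding fairness: Coupled learning and fairness for value-weighted ranking. arXiv preprint, November 2026.
20. K. Uematsu and Y. Lee. Statistical optimality in multipartite ranking and ordinal regression. *IEEE TPAMI*, 2015.

## A Common Kernel Details

Here $\mathcal Y$ is finite. A skew-symmetric kernel $K$ is *$\eta$-consistent* with a score $s$ if $s(P)\ge s(Q)$ implies $K(P,Q)\ge-\eta$.

**Lemma 9 (Consistent kernels are nearly proportional).** *Let $K$ be $\eta$-consistent with $s$, where $\eta>0$ and $K(u,v)=\|K\|=1$. Let $\omega$ be the yield form of $a=K(u,\cdot)$ and $b=K(\cdot,v)$. Every skew-symmetric $K'$ that has norm at most one and is $\eta$-consistent with $s$ satisfies*

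$$
\|K'-K'(u,v)\,\omega\|\le C\eta .
$$

**Proof.** We first treat $K$ itself. Fix $y,y'$, and let $S$ be the $4\times4$ matrix of $K$ on $(u,v,y,y')$, with repetitions allowed. Its Pfaffian is $K(y,y')-\omega(y,y')$.

Choose an orthonormal basis $e_0,\dots,e_3$ with $e_0=\frac12(1,1,1,1)$ and $Se_0$ parallel to $e_1$. Then $S(e_0,e_2)=S(e_0,e_3)=0$, so

$$
|\operatorname{Pf}S|=|S(e_0,e_1)S(e_2,e_3)|\le3|S(e_2,e_3)|.
$$

The vectors

$$
\frac{e_0}2+\frac{e_2}6,\qquad\frac{e_0}2+\frac{e_3}6,\qquad\frac{e_0}2-\frac{e_2+e_3}6
$$

are probability vectors. On each cyclically consecutive pair, $S$ equals $S(e_2,e_3)/36$. In either direction around this cycle, some step does not increase the score. Hence $|S(e_2,e_3)|\le36\eta$, and $\|K-\omega\|\le108\eta$.

Next put $\hat y=\delta_y-b(y)\delta_u-a(y)\delta_v$. Direct calculation gives

$$
K(\hat y,u)=K(\hat y,v)=0,\qquad K(\hat y,\hat y')=K(y,y')-\omega(y,y').
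$$

Let $\nu=(\delta_u+\delta_v)/2$ and $e=\delta_u-\delta_v$. Consider the measures $\nu+xe+x'\hat y$ with $x,x'\in\{0,\frac18\}$. Each such $\mu$ is nonnegative, has mass at most $2$, gives mass at least $\frac14$ to both $u$ and $v$, and satisfies $K(e,\mu)=1$. We claim that any two of them obey

$$
|K'(\mu,\mu')|\le C\big(\eta+|K(\mu,\mu')|\big).\tag{7}
$$

Put $h=|K(\mu,\mu')|+5\eta$. The claim is immediate if $h>\frac14$. Otherwise $\mu\pm he$ are nonnegative, and $K(\mu+he,\mu')>4\eta$. After normalization, $\mu+he$ therefore has a higher score than $\mu'$. Consistency of $K'$ gives $K'(\mu+he,\mu')\ge-4\eta$, so $K'(\mu,\mu')\ge-4\eta-4h$. Using $\mu-he$ gives the matching upper bound.

Apply Eq. (7) with $\mu'=\nu+xe$ and $\mu=\mu'+\hat y/8$, for both values of $x$. This bounds $|K'(\hat y,u)|$ and $|K'(\hat y,v)|$ by $C\eta$. Then apply it to $\nu+\hat y/8$ and $\nu+\hat y'/8$ to obtain $|K'(\hat y,\hat y')|\le C\eta$. Expanding $\delta_y=b(y)\delta_u+a(y)\delta_v+\hat y$ in both arguments of $K'$ proves the lemma. ∎

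**Proof of Lemma 2.**

*Avoiding slabs.* Put $\rho=1/(64n^2)$. For any $k\le4n$ functions $f_j$ of norm one, there is a law $R_0$ with

$$
|f_j(R_0)|>\rho\quad\text{for all }j.\tag{8}
$$

To see this, choose $y_j$ with $|f_j(y_j)|=1$. Let $\mu=\sum_jx_j\delta_{y_j}$, with the $x_j$ independent and uniform on $[0,1]$. Conditioning on the other weights shows that $|f_j(\mu)|\le1/(4k)$ has probability at most $1/(2k)$. Some $\mu$ avoids all these events. Normalize it, noting that its mass is at most $k$.

*Rounding.* Take a finite net of $\Delta$ with radius $\min(\tau,\varepsilon/n^3)$, and let $[P]$ be a nearest net point. Equation (6) gives part (a). List the net in decreasing order of $s$, with ties in any order.

*End segments.* Call a set *thin* if it lies in a slab $\{P:|f(P)|\le\tau\}$ with $\|f\|=1$. A single law is thin because $|\mathcal Y|\ge2$. If a finite set is not thin, duality expresses every signed measure $\mu$ as a combination of its members whose coefficients have absolute sum at most $\|\mu\|/\tau$.

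Remove the shortest initial segment of the list that is not thin, and do this $n-2$ times. Then remove $n-2$ final segments in the same way. Each removed segment is a thin set plus one point, so two slabs cover it.

The process cannot stop early. Otherwise at most $4n$ slabs would cover the net, and the slabs of twice the width would cover $\Delta$. Since $2\tau<\rho$, this contradicts Eq. (8).

Let $f_1,\dots,f_k$ define the slabs covering the removed segments, and put

$$
\mathcal G=\{P:|f_j(P)|>2\tau\text{ for all }j\}.
$$

For $P\in\mathcal G$, the point $[P]$ belongs to no removed segment. Choose $R_0$ by Eq. (8). Since $t=\rho/4$ and $2\tau\le\rho/2$, the set $(1-t)R_0+t\Delta$ lies in $\mathcal G$.

For any $P$ and $x\in[0,1]$, the law $(P+xR_0)/(1+x)$ lies in $\mathcal G$ unless $|f_j(P)+xf_j(R_0)|\le4\tau$ for some $j$. This excludes a set of $x$ of length at most $8k\tau/\rho\le2048n^3\tau$. So some $x\le2049n^3\tau<1$ works, which proves part (d).

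*Spanning contexts.* For a swap at $i$, fill the first $i-1$ positions from the first $i-1$ initial segments, one law from each. Fill the last $n-i-1$ positions from the lowest $n-i-1$ final segments, in order. Let $\mathcal K$ be the finite family of resulting swap kernels, over all $i$.

Any sorted pair from $\mathcal G$ completes such a context to an $\tilde s$-sorted list. Every $K\in\mathcal K$ is therefore $2\varepsilon$-consistent with $\tilde s$ on $\mathcal G$.

Now take an arbitrary context. Write each entry as a member of the corresponding segment plus a measure of mass zero and norm at most $2$. Expand multilinearly. Terms with more than $d$ zero-mass entries vanish, by the definition of $d$. Expressing each remaining zero-mass entry through its segment, we write the swap kernel as a combination of members of $\mathcal K$. The absolute sum of the coefficients is at most

$$
\sum_{j\le d}\binom{n-2}{j}(2/\tau)^j\le(3n/\tau)^d=:\Gamma.\tag{9}
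$$

Since $M=1$, some member of $\mathcal K$ has norm at least $1/\Gamma$.

*One form.* Let $H\mu=t\mu+(1-t)\mu(\mathcal Y)R_0$. This linear map sends $\Delta$ into $\mathcal G$, and its inverse has norm at most $2/t$. Put $K^H(\mu,\mu')=K(H\mu,H\mu')$. Then

$$
\|K^H\|\le\|K\|\le4t^{-2}\|K^H\|.
$$

For $K\in\mathcal K$, the kernel $K^H$ is $2\varepsilon$-consistent with $\tilde s\circ H$ on all of $\Delta$. Choose $K_*\in\mathcal K$ maximizing $\|K^H\|$. Then $\|K_*\|\ge t^2/(4\Gamma)$.

Apply Lemma 9 to the kernels $K^H/\|K_*^H\|$, pivoting on the one from $K_*$, and transform back by $H^{-1}$. We obtain a yield form $\omega$, scaled to norm one, such that each $K\in\mathcal K$ is within $\varepsilon_1=C\varepsilon/t^2$ of a multiple of $\omega$. For $K_*$ the multiple is a positive number $N$. If $C_0$ is large, the condition $\eta\le\frac12$ gives

$$
N\ge\frac{t^2}{4\Gamma}-\varepsilon_1\ge\frac{t^2}{8\Gamma}.
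$$

For a sorted pair in $\mathcal G$, it follows that

$$
\omega(P,Q)\ge-\frac{2\varepsilon+\varepsilon_1}{N}\ge-\frac{C\Gamma\varepsilon}{t^4}.
$$

This proves part (c).

By Eq. (9), every swap kernel is within $\Gamma\varepsilon_1$ of a multiple of $\omega$. Choose $u,v$ with $\omega(u,v)=1$. Replacing that multiple by the kernel's value at $(u,v)$ at most doubles the error. This proves part (b). ∎

## B Linear Approximation Details

We prove part 1 of Theorem 7. The constants in $O(\cdot)$, and the small positive constants denoted $\kappa$, depend only on $n$.

Scale so that $M=1$, and take a score with regret at most $\varepsilon>0$. Regret never exceeds $n^2/2$, so we may assume that $\varepsilon$ is small in terms of $n$. Apply Lemma 2 with $\tau=10^{-4}n^{-3}$, and write $s$ for $\tilde s$. Then

$$
K_{j,\mathbf c}=\lambda_j(\mathbf c)\,\omega+O(\varepsilon),\qquad|\lambda_j|\le1.\tag{10}
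$$

Fix an index $i$ for which $|\lambda_i|$ reaches at least $\frac12$. Use the coordinates of Eq. (2).

**A ladder of reference laws.** The set $\Delta'=(1-t)R_0+t\Delta$ contains laws $U,V$ with $\omega(U,V)\ge t^2/4$. Place equally spaced points $R^{-3n},\dots,R^{3n}$ on the segment from $U$ to $V$, and let $R=R^0$ be its midpoint. For a small constant $t'>0$, define the *rungs*

$$
\mathcal B_l=(1-t')R^l+t'\Delta'\subseteq\Delta'.
$$

Each rung contains its point $R^l$. If $X\in\mathcal B_l$, $X'\in\mathcal B_{l'}$, and $l<l'$, then $\omega(X,X')\ge\kappa$. Lemma 2(c) then gives $s(X)>s(X')$. We use two facts.

*Spanning.* Each rung is a copy of $\Delta$ scaled by $tt'$. So the supremum of a multilinear function over all laws is at most a constant times its supremum over any product of rungs, both in absolute value.

*Sign.* If laws from two distinct rungs complete a context $\mathbf c$ at position $j$ to a sorted list, then $\lambda_j(\mathbf c)\ge-O(\varepsilon)$. This follows from Eq. (10) and $\mathcal R(s)\le2\varepsilon$.

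Consequently, for any $n-1$ rungs spaced two apart, we can choose $X_1,\dots,X_{n-1}$ on them, in order, with

$$
\lambda_j(X_{-j})\ge-O(\varepsilon)\ \text{ for all }j,\qquad\lambda_i(X_{-i})\ge\kappa.\tag{11}
$$

The entry $X_i$ may be prescribed within its rung.

**A positive denominator.** Suppose $z(P)=-x\,z(R)$ with $0<x\le1$. If $s(P)\ge s(R)$, choose $X$ as in Eq. (11) on rungs $2,4,\dots,2(n-1)$. The list $(P,X)$ is sorted, and $\omega(X_j,P)=x\,\omega(R,X_j)\ge\kappa x$. Moving $P$ to the end gains at least $\kappa^2x-O(\varepsilon)$. Hence $x=O(\varepsilon)$. If $s(P)\le s(R)$, use negative rungs and move $P$ from the end to the front.

Thus $z(\Delta)$ misses a point of norm $O(\varepsilon)$. Apply the shift of Section 4. Now $a>0$, and Eqs. (10) and (11) and the ladder inequalities remain valid. Since $\kappa\le\omega(U,V)\le2\sqrt2\,a(R)$, the value $a(R)$ is bounded below by a positive constant.

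**Comparisons across the midpoint.** We claim that

$$
s(P)\ge s(R)\ge s(Q)\quad\Longrightarrow\quad\omega(Q,P)\le O(\varepsilon).\tag{12}
$$

Choose $X$ as in Eq. (11) with $X_i=R$. Suppose $\omega(R,P)>0$. Then $X_1,\dots,X_i$ all have higher yield than $P$. Insert $P$ into $X$ in score order, before $R$. Moving it to just after $R$ gains at least $\kappa\,\omega(R,P)-O(\varepsilon)$. So $\omega(R,P)\le O(\varepsilon)$ in all cases.

The mirror argument gives $\omega(Q,R)\le O(\varepsilon)$. Equation (12) follows from the identity

$$
a(R)\,\omega(Q,P)=a(P)\,\omega(Q,R)+a(Q)\,\omega(R,P).
$$

**Reordering one side.** Fix a yield-sorted list. The *yield order* of any subset of its candidates means the order inherited from this list. Call a candidate *high* if its score is at least $s(R)$, and *low* otherwise.

We show the following by induction on $k$. If $k$ high candidates occupy the first $k$ positions, changing them from any score order to yield order changes $F$ by $O(\varepsilon)$, for every suffix $S$ of $n-k$ laws.

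This is trivial for $k\le1$. Let $P_1,\dots,P_k$ be in score order, and let $P_j$ be last in yield order. If $j=k$, the claim for $k-1$ applies. Otherwise let $W$ be $(P_1,\dots,P_{k-1})$ without $P_j$. The claims for $k-1$ and $k-2$ give

$$
F(P_1,\dots,P_k,S)=F(W,P_j,P_k,S)+O(\varepsilon).\tag{13}
$$

The sequence $(W,P_k)$ is in score order. By the claim for $k-1$, the value $F(W,P_k,P_j,S)$ is within $O(\varepsilon)$ of the value in yield order. It remains to bound

$$
D(S)=F(W,P_k,P_j,S)-F(W,P_j,P_k,S)=\lambda_{k-1}(W,S)\,\omega(P_k,P_j)+O(\varepsilon).
$$

First take $S$ on rungs $3,4,\dots,n-k+2$. Rungs $1$ and $2$ fit between $W$ and $S$, and $\omega(P_k,P_j)\ge0$. The sign fact gives $D(S)\ge-O(\varepsilon)$. The list $(P_1,\dots,P_k,S)$ is sorted, so its regret bound and Eq. (13) give $D(S)\le O(\varepsilon)$.

Since $D$ is multilinear, the spanning fact extends $|D(S)|=O(\varepsilon)$ to every suffix. This completes the induction. The mirror argument treats low candidates in the last positions, with an arbitrary prefix.

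**Merging.** Start from a score order of the whole list, which has regret at most $2\varepsilon$. Put the high candidates in yield order, and then the low candidates. Each step changes $F$ by $O(\varepsilon)$.

Finally, merge the two parts into yield order by adjacent exchanges. Each exchange moves a low candidate $Q$ ahead of a high candidate $P$ with $\omega(Q,P)\ge0$. By Eqs. (10) and (12), it changes $F$ by $O(\varepsilon)$. There are at most $n^2$ exchanges, so the yield-sorted list has regret $O(\varepsilon)$. Let $\varepsilon$ decrease to $\mathcal R^*$. ∎
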